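# How Much Can a Look-Ahead Loss Gain over Behavioral Cloning? Sharp One-Step Bounds for Continuous Approximate MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behavioral cloning (BC) of a model predictive controller (MPC) averages the optimal inputs at a state, which can be harmful when there are several. Milios et al. therefore train a continuous policy on a one-step look-ahead loss and derive a stability bound from its uniform excess loss. We determine how far this uniform error can fall below that of BC with worst-case tie-breaking. We consider plants that are invertible in the state, with a quadratic input cost and any continuous value function. The answer depends on a curvature number $\kappa$, which vanishes whenever the input matrix is constant. For a single input in an interval of cost-weighted length $D$, with errors taken over the whole state space, the largest possible gain of a continuous policy is exactly $\max(\kappa-1,0)D^2/2$. For $\kappa\le1$, the error of BC is thus the infimum over all continuous policies, however they are trained. The same identity holds for several unconstrained inputs if $\kappa=0$ and the value function is bounded below. With two inputs, box constraints or any positive curvature permit an unbounded gain.

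## I. Introduction

Approximate MPC replaces online optimization by a learned policy, usually obtained by regression on solver outputs [2]. If the MPC problem has several solutions, regression returns their mean [3], and the mean of two ways around an obstacle leads into it. One response is to learn the whole solution set [4], [5]. Another is to judge an input by its cost, either online through a learned value function [6] or during training through the exact Q-function [7].

Milios et al. [1] combine the last two ideas. They learn a value function and then fit a continuous network to the resulting look-ahead loss. Their Theorem 1 gives statistical consistency if the network class contains an optimal policy. Their Theorem 2 gives input-to-state stability (ISS), with an offset governed by the excess loss, for which a uniform bound $\hat\varepsilon_\pi$ is assumed. This leaves open how small $\hat\varepsilon_\pi$ can be when solutions are set-valued, and whether it is smaller than for BC.

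Qualitative obstructions to continuous feedback are classical [8]. The closest quantitative result we know is in [9], which computes the smallest uniform greedy error of a continuous actor for one explicit family of problems. In approximation theory, uniqueness of nearest points or proximal points forces convexity [10], [11], and continuous near-best selections are studied in [12]. In optimal control, uniqueness of optimal trajectories is tied to differentiability of the value function [13]. We are not aware of a formula for the best uniform error over a class of plants, or of a comparison between that error and BC.

*Contribution:* For plants that are invertible in the state and have a quadratic input cost, we prove the following.

1) *Lower bound:* With one bounded input and curvature $\kappa\le1$, every continuous policy repeats every mistake of BC. It moves, from some state, to the same successor and incurs at least the same excess loss. This gives an exact formula for the best uniform error on $\mathbb R^n$, and a finite-data bound for clones obtained by local averaging.

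2) *Sharpness:* Table I gives the supremum of the gain over BC among all problems with curvature at most $\kappa$.

3) *Consistency:* For $\kappa<1$ and any compact convex input set, a nearly optimal Lipschitz policy is close to *every* optimal input, with a sharp constant. In this regime the assumptions of [1, Theorem 1] rule out ties in the interior of the training domain.

**Table I.** Largest gain in uniform error on $\mathbb R^n$ of a continuous policy over BC with worst-case tie-breaking.

| Inputs | Largest gain |
|---|---|
| One, in an interval of weighted length $D$ | $(\kappa-1)_+D^2/2$ |
| Two or more, unconstrained, value function bounded below | $0$ if $\kappa=0$, and $\infty$ if $\kappa>0$ |
| Two or more, in a box | $\infty$ for every $\kappa\ge0$ |

The proofs combine three known ideas: a fixed-point argument as used for nearest points [10], an exchange argument in the spirit of Topkis [14], and Cellina's approximate selections [15]. The results concern the one-step error that enters the ISS bound. They do not rank closed-loop trajectories, and they do not exclude a benefit of the look-ahead loss for networks of a fixed size.

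*Outline:* Section II states the problem and Section III introduces the curvature number. Section IV contains the main theorems. Section V gives the matching examples.

*Notation:* We write $(s)_+=\max(s,0)$, and $\operatorname{conv}$ denotes the convex hull. For $R\succ0$, let $\langle u,v\rangle_R=u^\top Rv$ and $\|u\|_R^2=\langle u,u\rangle_R$. The Euclidean norm is $\|\cdot\|$.

## II. Preliminaries

We study the system and stage cost
$$x(k+1)=f(x(k),u(k)),\qquad \ell(x,u)=q(x)+\|u\|_R^2,$$
with $x\in\mathbb R^n$, $u\in\mathbb U\subseteq\mathbb R^m$ and $R\succ0$. A function $V:\mathbb R^n\to\mathbb R$ serves as the value function. It may be exact or learned, and it may contain nonconvex constraint penalties. Two assumptions hold throughout.

**Assumption 1.** The functions $f$, $q$ and $V$ are continuous. Either $\mathbb U$ is nonempty, compact and convex, or $\mathbb U=\mathbb R^m$ and $V$ is bounded below.

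**Assumption 2.** For each $u\in\mathbb U$, the map $f(\cdot,u)$ is a bijection of $\mathbb R^n$. Its inverse $g(\cdot,u)$ is jointly continuous in both arguments.

Thus $g(y,u)$ is the state from which the input $u$ leads to $y$. Assumption 2 holds for linear systems with an invertible state matrix and for exact discretizations of smooth complete vector fields. For compact $\mathbb U$, we denote its diameter in $\|\cdot\|_R$ by $D$.

### A. Look-Ahead Loss

The loss of [1], its excess, and its minimizers are
$$L(x,u)=\ell(x,u)+V(f(x,u)),$$
$$\Delta(x,u)=L(x,u)-\min_{v\in\mathbb U}L(x,v),\qquad \Pi^*(x)=\{u\in\mathbb U:\Delta(x,u)=0\}.$$
By Berge's maximum theorem, $\Delta$ is continuous and $\Pi^*$ is upper semicontinuous with nonempty compact values. This includes $\mathbb U=\mathbb R^m$, where minimizers are locally bounded because $\|u\|_R^2\le V(f(x,0))-\inf V$.

The *uniform error* of a policy $\pi$ on a set $\mathcal S\subseteq\mathbb R^n$ is
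$$\varepsilon(\pi,\mathcal S)=\sup_{x\in\mathcal S}\Delta(x,\pi(x)).$$
This is the quantity bounded by $\hat\varepsilon_\pi$ in [1, Assumption 6]. It matters for stability because, wherever $\min_uL(x,u)\le V(x)+c$,
$$V(f(x,\pi(x)))-V(x)\le-\ell(x,\pi(x))+c+\Delta(x,\pi(x)).$$

### B. Problem Formulation and Objectives

Given labels from $\Pi^*(x)$, BC with unlimited data and capacity returns their conditional mean. As the tie-breaking rule varies, this mean ranges over $\operatorname{conv}\Pi^*(x)$. We compare
$$\varepsilon_{\rm BC}(\mathcal S)=\sup\{\Delta(x,u):x\in\mathcal S,\ u\in\operatorname{conv}\Pi^*(x)\}$$
with
$$\varepsilon_{\rm c}(\mathcal S)=\inf\{\varepsilon(\pi,\mathcal S):\pi:\mathcal S\to\mathbb U\text{ continuous}\}.$$
The second number limits every continuous architecture and every training procedure. When $\varepsilon_{\rm c}(\mathbb R^n)$ is finite, we call $\varepsilon_{\rm BC}(\mathbb R^n)-\varepsilon_{\rm c}(\mathbb R^n)$ the *gain*. Our first objective is to find its largest value.

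Local statements need the states that share a successor with a state of $\mathcal S$:
$$\mathcal S^\sharp=\{g(f(x,u),v):x\in\mathcal S,\ u,v\in\mathbb U\}\supseteq\mathcal S .$$
For $\mathcal S=\mathbb R^n$ the two sets coincide.

Our second objective is a bound for finite data $(x_j,u_j)\in\mathcal S\times\mathbb U$, $j=1,\dots,N_s$. A *local clone of radius $r$* is a policy
$$\hat\pi(x)=\textstyle\sum_j\phi_j(x)u_j,$$
where the weights are continuous and nonnegative, sum to one on $\mathcal S$, and satisfy $\phi_j(x)=0$ for $\|x-x_j\|>r$. Kernel regression with a compactly supported kernel is one example. Piecewise-linear interpolation on a triangulated grid is another. The latter has zero BC training loss and can be represented by a ReLU network [16].

## III. Curvature and the Exchange of Inputs

This section compares the loss at two states that can reach the same successor. Section III-A defines the constant that governs the comparison, and Section III-B derives two lemmas.

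### A. Curvature Number

Let $F_y(v,u)=f(g(y,v),u)$. This is the outcome of applying $u$ at the state where $v$ would have led to $y$. The *curvature number* on $\mathcal S$ is the smallest $\kappa\in[0,\infty]$ such that
$$\big|V(F_y(v+w,u+w))-V(F_y(v,u))\big|\le2\kappa\,\|w\|_R\,\|u-v\|_R\tag{1}$$
whenever $y\in f(\mathcal S,\mathbb U)$ and $u,v,u+w,v+w\in\mathbb U$. A small $\kappa$ requires neither convexity nor differentiability of $V$.

**Proposition 1.** Let $\Lambda$ be a Lipschitz constant of $V$ on $f(\mathcal S^\sharp,\mathbb U)$ in parts (b) and (c).

(a) If $f(x,u)=a(x)+Bu$ with a homeomorphism $a$, then $\kappa=0$ for every $V$.

(b) If $f(x,u)=a(x)+b(u)$ with a homeomorphism $a$ and a $C^2$ map $b$ satisfying $\|b''(u)[w,z]\|\le M\|w\|_R\|z\|_R$ on $\mathbb U$, then $\kappa\le\Lambda M/2$.

(c) Let $f(x,u)=x+h(a(x)+B(x)u)$ and $R=hR_0$, with $\mathbb U$ compact, $a$ and $B$ Lipschitz, and $B$ bounded. For small $h$, Assumption 2 holds and $\kappa\le C\Lambda h$, where $C$ does not depend on $h$ or $V$.

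*Proof.* Put $z=u-v$. In (a), $F_y(v,u)=y+Bz$ is unchanged by a common shift of $u$ and $v$. In (b), $F_y(v,u)=y+b(u)-b(v)$, and the shift changes it by $\int_0^1\!\int_0^1b''(v+sw+tz)[w,z]\,ds\,dt$.

In (c), take $h$ so small that $f(x,u)-x$ is $\frac12$-Lipschitz in $x$. Then $f(\cdot,u)$ has a 2-Lipschitz inverse, and $\|g(y,v+w)-g(y,v)\|\le2h\sup\|B\|\,\|w\|$. Since $F_y(v,u)=y+hB(g(y,v))z$, the shift changes it by $O(h^2)\|w\|\|z\|=O(h)\|w\|_R\|z\|_R$. ∎

### B. Two Lemmas

The first lemma states that a continuous policy cannot avoid any successor state.

**Lemma 1.** Let $\mathbb U$ be compact, $y\in f(\mathcal S,\mathbb U)$, and $\pi:\mathcal S^\sharp\to\mathbb U$ continuous. Then some $v\in\mathbb U$ satisfies $\pi(g(y,v))=v$.

*Proof.* Apply Brouwer's theorem to the map $v\mapsto\pi(g(y,v))$ on $\mathbb U$. ∎

The second lemma transfers an input correction $z$ from one predecessor of $y$ to another.

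**Lemma 2.** Let $\kappa<\infty$, $x_0\in\mathcal S$, $u_0,v\in\mathbb U$, $y=f(x_0,u_0)$ and $x=g(y,v)$. If $u_0+z$ and $v+z$ lie in $\mathbb U$, then
$$L(x,v+z)-L(x,v)=L(x_0,u_0+z)-L(x_0,u_0)+2\langle v-u_0,z\rangle_R+\omega,\tag{2}$$
where $|\omega|\le2\kappa\|v-u_0\|_R\|z\|_R$.

*Proof.* Since $f(x,v)=y$, the left side equals
$$2\langle v,z\rangle_R+\|z\|_R^2+V(F_y(v,v+z))-V(y).\tag{3}$$
Since $x_0=g(y,u_0)$, the loss difference on the right of (2) is (3) with $u_0$ in place of $v$. Hence $\omega=V(F_y(v,v+z))-V(F_y(u_0,u_0+z))$, and (1) applies with $w=v-u_0$. ∎

## IV. Theoretical Analysis

Section IV-A bounds the uniform error of continuous policies from below. Section IV-B treats statistical consistency.

### A. Uniform Error

We consider two cases, each with a constant $e$:

- **(S)** $m=1$, $\mathbb U$ is a compact interval, $\kappa<\infty$, and $e=(\kappa-1)_+D^2/2$.
- **(M)** $\mathbb U=\mathbb R^m$, $V$ is bounded below, $\kappa=0$, and $e=0$.

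**Theorem 1.** Suppose (S) or (M) holds. Let $\pi:\mathcal S^\sharp\to\mathbb U$ be continuous with $\varepsilon(\pi,\mathcal S^\sharp)<\infty$. Let $x_0\in\mathcal S$, and let $\bar u=\sum_i\lambda_iu_i$ be a convex combination of inputs $u_1,\dots,u_p\in\mathbb U$. Then there is $x\in\mathcal S^\sharp$ with $f(x,\pi(x))=f(x_0,\bar u)$ and
$$\Delta(x,\pi(x))\ \ge\ \Delta(x_0,\bar u)-\max_i\Delta(x_0,u_i)-e.\tag{4}$$

*Proof.* Put $y=f(x_0,\bar u)$.

*Case (S).* Take $v$ from Lemma 1 and let $x=g(y,v)$, so that $\pi(x)=v$ and $f(x,v)=y$. If $v\ge\bar u$, choose $i$ with $u_i\le\bar u$. Otherwise choose $i$ with $u_i\ge\bar u$. Put $z=u_i-\bar u$.

Now $\bar u$ lies between $v$ and $u_i$. So does $v+z$, which is therefore in $\mathbb U$. Moreover, $\langle v-\bar u,z\rangle_R=-\|v-\bar u\|_R\|z\|_R$. Lemma 2 with $u_0=\bar u$ gives
$$\Delta(x,v)\ge L(x,v)-L(x,v+z)\ge\Delta(x_0,\bar u)-\Delta(x_0,u_i)+2(1-\kappa)\|v-\bar u\|_R\|z\|_R .$$
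The two norms sum to $\|v-u_i\|_R\le D$, so their product is at most $D^2/4$. The last term is thus at least $-e$.

*Case (M).* We first replace Lemma 1. Since $\kappa=0$, the function $\psi(z)=V(F_y(v,v+z))$ does not depend on $v$. It is continuous and bounded below. Put $\zeta(v)=\pi(g(y,v))-v$. For $v\neq0$, use (3) to compare the corrections $\zeta(v)$ and $-v/\|v\|_R$ at the state $g(y,v)$. This yields
$$2\langle v,\zeta(v)\rangle_R\le\varepsilon(\pi,\mathcal S^\sharp)-2\|v\|_R+1+\max_{\|z\|_R=1}\psi(z)-\inf\psi .$$
Hence $\langle v,\zeta(v)\rangle_R<0$ on the sphere $\|v\|_R=s$ for large $s$.

If $\zeta$ had no zero in the enclosed ball, Brouwer's theorem would give a fixed point of $v\mapsto s\,\zeta(v)/\|\zeta(v)\|_R$. That point would lie on the sphere and satisfy $\langle v,\zeta(v)\rangle_R>0$, a contradiction. So $\zeta(v)=0$ for some $v$, and $x=g(y,v)$ satisfies $\pi(x)=v$.

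Apply Lemma 2 with $u_0=\bar u$ and $z_i=u_i-\bar u$, and average with the weights $\lambda_i$. The inner products cancel because $\sum_i\lambda_iz_i=0$. Therefore
$$\Delta(x,v)\ge\sum_i\lambda_i\big(L(x,v)-L(x,v+z_i)\big)=\Delta(x_0,\bar u)-\sum_i\lambda_i\Delta(x_0,u_i),$$
which implies (4). ∎

The inputs $u_i$ need not be optimal. The theorem therefore also covers labels taken from neighboring states or from an inexact solver.

**Theorem 2.** Suppose (S) or (M) holds.

(a) We have
$$\varepsilon_{\rm c}(\mathcal S)\le\varepsilon_{\rm BC}(\mathcal S)\le\varepsilon_{\rm c}(\mathcal S^\sharp)+e.\tag{5}$$
In particular, let $\mathcal S=\mathbb R^n$. In case (S) with $\kappa\le1$, and in case (M),
$$\inf_{\pi\ \text{continuous}}\ \sup_x\Delta(x,\pi(x))\;=\;\sup_x\ \max_{u\in\operatorname{conv}\Pi^*(x)}\Delta(x,u).\tag{6}$$

(b) Suppose the data satisfy $\Delta(x_j,u_j)\le\gamma$, and each $\Delta(\cdot,u_j)$ is $\Lambda_\Delta$-Lipschitz on $\mathcal S$. Then every local clone of radius $r$ satisfies
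$$\varepsilon(\hat\pi,\mathcal S)\le\varepsilon_{\rm c}(\mathcal S^\sharp)+e+\gamma+\Lambda_\Delta r.\tag{7}$$

*Proof.* The left inequality in (5) is proved in Appendix A. For the other bounds we may assume $\varepsilon_{\rm c}(\mathcal S^\sharp)<\infty$. Bounding the left side of (4) by $\varepsilon(\pi,\mathcal S^\sharp)$ and taking the infimum over $\pi$ gives
$$\Delta(x_0,\bar u)\le\varepsilon_{\rm c}(\mathcal S^\sharp)+e+\max_i\Delta(x_0,u_i).$$
With $u_i\in\Pi^*(x_0)$, this is the right inequality in (5). For (7), note that $\hat\pi(x_0)$ is a convex combination of labels with $\|x_j-x_0\|\le r$. Each of them satisfies $\Delta(x_0,u_j)\le\gamma+\Lambda_\Delta r$. ∎

When $e=0$, any continuous network that satisfies [1, Assumption 6] on a set containing $\mathcal S^\sharp$ must have $\hat\varepsilon_\pi\ge\varepsilon_{\rm BC}(\mathcal S)$. More data, a larger network, or a different training loss cannot lower this floor.

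Conversely, (7) bounds the error of a clone whose training never evaluates $V$. If the labels minimize the look-ahead loss of some $V'$ with $|V-V'|\le\hat\varepsilon_V$, one can take $\gamma=2\hat\varepsilon_V$. For independent samples from a density bounded below on a convex body $\mathcal S$, the usual covering bound permits $r=O((\log N_s/N_s)^{1/n})$ almost surely.

### B. Statistical Consistency

The aim in [1] is a policy that is close to at least one optimal input. We show that for $\kappa<1$ a good policy has no freedom to choose among them. In this subsection $\mathbb U$ is compact and $m$ is arbitrary.

**Lemma 3.** Let $\kappa<1$, $x_0\in\mathcal S$ and $u_0\in\Pi^*(x_0)$. For $u\in\mathbb U$ and $t\in[0,1]$, put $x_t(u)=g(f(x_0,u_0),u_0+t(u-u_0))$. Then
$$\Delta(x_t(u),u)\ge2(1-\kappa)\,t(1-t)\,\|u-u_0\|_R^2.\tag{8}$$

*Proof.* Apply Lemma 2 with $v=u_0+t(u-u_0)$ and $z=(1-t)(u-u_0)$. Then $v+z=u$, and $u_0+z\in\mathbb U$ by convexity. Optimality of $u_0$ gives $L(x_0,u_0+z)\ge L(x_0,u_0)$. ∎

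**Theorem 3.** Let $\mathbb U$ be compact, $\kappa<1$ and $x_0\in\mathcal S$.

(a) Let $\pi:\mathcal S^\sharp\to\mathbb U$ be such that $v\mapsto\pi(g(y,v))$ is $K$-Lipschitz in $\|\cdot\|_R$ for all $y\in f(\mathcal S,\mathbb U)$. Then
$$\max_{u_0\in\Pi^*(x_0)}\|\pi(x_0)-u_0\|_R^2\le\frac{2(1+K)}{1-\kappa}\,\varepsilon(\pi,\mathcal S^\sharp).\tag{9}$$

(b) If a continuous policy $\pi$ satisfies $\pi(x)\in\Pi^*(x)$ on a neighborhood of $x_0$ in $\mathbb R^n$, then $\Pi^*(x_0)=\{\pi(x_0)\}$.

*Proof.* Fix $u_0\in\Pi^*(x_0)$ and $t\in(0,1)$. By Brouwer's theorem, some $u\in\mathbb U$ satisfies $\pi(x_t(u))=u$.

In (a), we have $\|\pi(x_0)-u\|_R\le Kt\|u-u_0\|_R$. Together with (8), this gives
$$\|\pi(x_0)-u_0\|_R^2\le(1+Kt)^2\|u-u_0\|_R^2\le\frac{(1+Kt)^2}{2(1-\kappa)t(1-t)}\,\varepsilon(\pi,\mathcal S^\sharp).$$
The choice $t=1/(K+2)$ yields (9).

In (b), take $t$ so small that $x_t(\mathbb U)$ lies in the given neighborhood. The left side of (8) vanishes at the fixed point, so $u=u_0$. Then $x_t(u)=x_0$, and hence $\pi(x_0)=u_0$. ∎

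Assumptions 4 and 5 of [1] provide a continuous optimal policy on the training domain. For $\kappa<1$, part (b) shows that they exclude set-valued solutions at every interior state. BC, in contrast, is consistent almost everywhere without such a policy.

**Proposition 2.** Let $\mathbb U$ and $\mathcal S$ be compact, let $\kappa<1$, and let $f$, $g$ and $V$ be locally Lipschitz. Then $\Pi^*(x)$ is a singleton for Lebesgue-almost every $x\in\mathcal S$. Local clones with labels $u_j\in\Pi^*(x_j)$ and radii tending to zero converge to the optimal input at all such states. Their expected excess loss tends to zero under every probability density on $\mathcal S$.

The proof is in Appendix B. For a single input and under these conditions, one and the same clone asymptotically minimizes the expected training loss of [1] and obeys (7) with $e=\gamma=0$.

## V. Examples

We first evaluate (6) for an obstacle and then prove the sharpness claims. Unless stated otherwise, $\mathcal S=\mathbb R^n$, $R=I$ and $q=0$. Each example is an MPC problem with horizon one and terminal cost $V$. Only the second example of Section V-B is claimed to be stabilizing.

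### A. Soft Obstacle

Let $f(x,u)=x+u$, $\mathbb U=[-1,1]$ and $V(y)=\rho(b-|y|)_+$, with $0<b\le1$ and $\rho\ge2b$. This models the lateral position in front of an obstacle of half-width $b$. Here $\kappa=0$.

For $x>0$, an input with $x+u<0$ is strictly worse than the admissible input $-2x-u$. On the remaining inputs the loss is strictly convex. By symmetry, only $x=0$ can have a tie. There $\Pi^*(0)=\{\pm b\}$, and the largest loss on $[-b,b]$ occurs at $u=0$. Identity (6) gives
$$\varepsilon_{\rm c}(\mathbb R)=b(\rho-b).$$
The best possible $\hat\varepsilon_\pi$ thus grows linearly with the slack penalty.

For the unicycle experiment in [1], Proposition 1(b) gives $\kappa\le\Lambda/200$. This guarantees $\kappa\le1$ only in regions where $V$ has slope at most 200, so we draw no conclusion about that experiment. Its small-angle model $f(x,u)=x+0.05(1,u)$ has $\kappa=0$ for every penalty. The scalar example $f(x,u)=x^2-u^2$ of [1] lies outside our setting, since it is not invertible and has no input cost.

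### B. Sharpness for a Single Input

*The constant $e$ is attained.* Let $\mathbb U=[-1,1]$ and
$$f(x,u)=(x_1+u,\ x_2-u^2),\qquad V(y)=\kappa y_2+V_0(y_1).\tag{10}$$
Then $F_y(v,u)=(y_1+u-v,\ y_2+v^2-u^2)$. A common shift by $w$ leaves the first coordinate fixed and changes the second by $-2w(u-v)$. The curvature number is therefore exactly $\kappa$, for every continuous $V_0$.

For $\kappa>1$ take $V_0=(\kappa-1)\varphi$, where $\varphi$ is 2-periodic and $\varphi(s)=s(2-s)$ on $[0,2]$. This is an increasing concave function of the distance from $s$ to $2\mathbb Z$, and it vanishes at distance zero. Hence $\varphi$ is subadditive. Since $1-u^2=\varphi(1-u)$ on $\mathbb U$,
$$L(x,u)-L(x,1)=(\kappa-1)\big[\varphi(1-u)+\varphi(x_1+u)-\varphi(x_1+1)\big]\ge0 .$$
The constant policy $u=1$ is optimal, so $\varepsilon_{\rm c}=0$. By periodicity, $u=-1$ is optimal too. At $x_1=1$, their mean has excess loss $2(\kappa-1)=(\kappa-1)D^2/2$.

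For a general weight $R$ and interval $[c-\lambda,c+\lambda]$, drive (10) by $(u-c)/\lambda$ and use the value function $R\lambda^2V(y)-2Rc\lambda y_1$. This preserves $\kappa$ and multiplies all excess losses by $R\lambda^2=D^2/4$. Together with Theorem 2, this proves the first row of Table I.

*The threshold is also sharp for stabilizing MPC with an exact value function.* For $\kappa>1$ and $\mathbb U=[-1,1]$, let
$$f(x,u)=x/2-u^2,\qquad V(y)=|y|+(\kappa-1)(y-2)_+ .$$
The largest slope of $V$ is $\kappa$, and the calculation after (10) shows that this is the curvature number. Define
$$q(x)=V(x)-\min_{u\in\mathbb U}\,[u^2+V(f(x,u))].$$
Then $q(0)=0$ and $q(x)\ge V(x)-V(x/2)\ge|x|/2$. By construction $V$ solves the Bellman equation. It is thus the MPC value function for every horizon when used as the terminal cost, and it is a strict Lyapunov function for every optimal policy.

As a function of $u^2$, the loss has slope $1-V'(x/2-u^2)$. So $u=0$ is optimal for $x\le4$, both $u=\pm1$ are optimal for $x\ge2$, and all inputs are optimal for $x\in[2,4]$. The two-neuron network
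$$\pi(x)=(x-2)_+-(x-3)_+$$
is therefore exactly optimal, as [1, Theorem 1] requires. For $x\ge6$, however, $\Delta(x,u)=(\kappa-1)(1-u^2)$. BC with symmetric tie-breaking has excess loss $\kappa-1$ on this whole half-line. Hence (6), Theorem 3(b) and Proposition 2 all fail for every $\kappa>1$.

### C. Sharpness of the Lipschitz Bound

For $s,u\in\mathbb R$, let
$$L_0(s,u)=u^2-\min\{(s+u)^2,1\}=\max\{-2su-s^2,\ u^2-1\}.$$
At $s=0$ its minimizers in $u$ form the interval $[-1,1]$. For $s\ne0$ the minimizer is $\operatorname{sign}(s)(1-|s|)_+$.

For $K\ge1$, let $\pi_K(s)=-1+Ks$ on $[0,2/(K+1)]$, and let $\pi_K$ equal the minimizer elsewhere. This function is $K$-Lipschitz and takes values in $[-1,1]$. Its excess loss is $2s(2-(K+1)s)$ on the stated interval and zero outside, so the maximum is $2/(K+1)$.

Now take (10) with $0\le\kappa<1$ and $V_0(s)=-(1-\kappa)\min\{s^2,1\}$. Then $L(x,u)=\kappa x_2+(1-\kappa)L_0(x_1,u)$. The policy $\pi_K(x_1)$ satisfies the hypothesis of Theorem 3(a) and has uniform error $2(1-\kappa)/(K+1)$. At $x_1=0$ it returns $-1$, while $+1$ is optimal. Both sides of (9) equal 4, so the constant is optimal for all $K\ge1$ and $0\le\kappa<1$.

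### D. Sharpness for Several Inputs

*Input constraints.* Let $f(x,u)=x+u$ on $\mathbb R^2$ and $\mathbb U=[-1,1]^2$, so that $\kappa=0$. For $\rho\ge2$, let
$$V(y)=\rho\,(\min\{1-y_1,\,1-y_2\})_+,$$
which penalizes entry into a quadrant. Since $V$ is nonincreasing in both coordinates, the constant policy $(1,1)$ has uniform error at most 2. At the origin, $\Pi^*(0)=\{(1,0),(0,1)\}$, and the mean of these inputs has excess loss $(\rho-1)/2$. The gain is unbounded as $\rho\to\infty$.

*Arbitrarily small curvature.* Let $\mathbb U=\mathbb R^2$ and $0<\delta\le1$. Let $\Psi(u)$ be the vector $u$ rotated by the angle $\delta\exp(-\|u\|^2)$. This is a norm-preserving diffeomorphism whose second derivative is $O(\delta)$, uniformly in $u$. For a scalar state, take
$$f(x,u)=x+\Psi_1(u),\qquad V(y)=-\min\{y^2,1\}.$$
Proposition 1(b) gives $\kappa=O(\delta)$, and
$$L(x,u)=L_0(x,\Psi_1(u))+\Psi_2(u)^2 .$$
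The continuous policy $\Psi^{-1}(\pi_K(x),0)$ has uniform error $2/(K+1)$. Hence $\varepsilon_{\rm c}=0$.

The set $\Pi^*(0)=\Psi^{-1}([-1,1]\times\{0\})$ contains the origin and the unit vector at angle $-\delta\exp(-1)$. It does not contain their midpoint, because its points of norm $\frac12$ lie on the line at angle $-\delta\exp(-\frac14)$. Hence $\varepsilon_{\rm BC}>0$. Replacing $f(x,u)$ by $f(x,u/\lambda)$ and $V$ by $\lambda^2V$ preserves $\kappa$ and multiplies the gain by $\lambda^2$.

Both examples extend to $m>2$ by adding inputs that do not act on the state. Together with Theorem 2, they complete Table I.

## Appendix

### A. Proof of the Left Inequality in (5)

We use the construction of [15]. Assume $\varepsilon_{\rm BC}(\mathcal S)<\infty$ and fix $\delta>0$. For each $x\in\mathcal S$, the set $\operatorname{conv}\Pi^*(x)$ is compact. Continuity of $\Delta$ and upper semicontinuity of $\Pi^*$ therefore give a convex neighborhood $C_x$ of this set in $\mathbb U$ and a radius $r_x>0$ with the following property. Whenever $\|x'-x\|<r_x$,
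$$\Pi^*(x')\subseteq C_x\qquad\text{and}\qquad\Delta(x',u)\le\varepsilon_{\rm BC}(\mathcal S)+\delta\quad\text{for all }u\in C_x .$$

Take a locally finite partition of unity $\{\phi_j\}$ on $\mathcal S$ such that $\phi_j$ vanishes outside the open ball of radius $r_{x_j}/2$ about some $x_j\in\mathcal S$. Choose $u_j\in\Pi^*(x_j)$ and let $\pi=\sum_j\phi_ju_j$. This policy is continuous and takes values in $\mathbb U$.

Fix $x\in\mathcal S$. Among the finitely many indices with $\phi_j(x)>0$, let $k$ maximize $r_{x_j}$. All these indices satisfy $\|x_j-x_k\|<r_{x_k}$, so $u_j\in C_{x_k}$. By convexity, $\pi(x)\in C_{x_k}$. Since also $\|x-x_k\|<r_{x_k}$, we obtain $\Delta(x,\pi(x))\le\varepsilon_{\rm BC}(\mathcal S)+\delta$. Letting $\delta\to0$ proves the inequality. ∎

### B. Proof of Proposition 2

We cover the states with ties by countably many sets, show that each is null, and then deduce convergence.

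1) *Cover.* The set $\mathcal S^\sharp$ is compact, and $q$ cancels in $\Delta$. So there is a constant $C$ such that $\Delta(\cdot,u)$ is $C$-Lipschitz on the unit neighborhood of $\mathcal S^\sharp$ for all $u\in\mathbb U$, and $g(y,\cdot)$ is $C$-Lipschitz with respect to $\|\cdot\|_R$ for all $y\in f(\mathcal S,\mathbb U)$.

For each rational $d>0$, fix $0<\eta\le\min\{d,1\}$ with $C(C+1)\eta<(1-\kappa)d^2$. For $a$ in a countable dense subset of $\mathbb U$, let $T_{a,d}$ be the set of $x\in\mathcal S$ for which there are $u,u_0\in\Pi^*(x)$ with
$$\|u-a\|_R\le\eta,\qquad\|u_0-a\|_R\ge2d .$$
These sets are closed. A state with two optimal inputs at distance at least $3d$ belongs to some $T_{a,d}$, so the sets cover all ties.

2) *Each $T_{a,d}$ is null.* Fix $x_0\in T_{a,d}$ with its input $u_0$. Let $0<t\le\frac12$, and define $x_t(\cdot)$ as in Lemma 3. Every $u\in\mathbb U$ with $\|u-a\|_R\le\eta$ satisfies $\|u-u_0\|_R\ge d$ and $\|x_t(u)-x_t(a)\|\le Ct\eta$. If $\|x'-x_t(a)\|\le t\eta$, then (8) gives
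$$\Delta(x',u)\ge\Delta(x_t(u),u)-C(C+1)t\eta\ge t\big[(1-\kappa)d^2-C(C+1)\eta\big]>0 .$$
No input within $\eta$ of $a$ is optimal at $x'$. Thus the ball of radius $t\eta$ about $x_t(a)$ misses $T_{a,d}$.

This ball lies inside the ball of radius $t(CD+\eta)$ about $x_0$, and the ratio of the two radii does not depend on $t$. Hence $x_0$ is not a density point of $T_{a,d}$. Since $x_0$ was arbitrary, the Lebesgue density theorem shows that $T_{a,d}$ is null.

3) *Convergence.* Suppose $\Pi^*(x)=\{u^*\}$. By upper semicontinuity, all labels at states within distance $r$ of $x$ approach $u^*$ as $r\to0$. So does their convex combination $\hat\pi(x)$. Finally, $\Delta$ is bounded on $\mathcal S\times\mathbb U$, and dominated convergence gives the claim about the expected excess loss. ∎
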